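# Tower-Type Regret Lower Bound for Hierarchical Experts Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the hierarchical experts bandit problem, $R$ layers of experts select one another and the last layer plays arms. For hierarchies of UCB experts, Guo, Wang and Zhu gave a general regret bound that depends on the largest exploration parameter of the bottom layer. Under extra assumptions they gave a better bound that depends only on the smallest parameter of each layer. We show that no elementary bound of the second kind holds in general. On deterministic arms with gap 1, the coefficient of $\ln n$ in the regret can be a tower of about $R/2$ exponentials in the widths and the smallest parameters. In our examples the hierarchy has asymptotically the same regret as its worst bottom expert. For one layer and deterministic arms, we prove that the worst coefficient is singly exponential.

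## 1 Introduction

In a multi-armed bandit problem, a learner plays one of $K$ arms in each of $n$ rounds. Its regret is the reward it loses compared with always playing the best arm. The UCB strategy has regret of order $\alpha\ln n$, where the parameter $\alpha$ measures how much it explores.

Decisions are often delegated. A client chooses a fund, the fund chooses a manager, and the manager chooses an asset. Guo, Wang and Zhu (2022) model this by $R$ layers of UCB experts with different parameters. One hopes that such a hierarchy learns to avoid the experts that explore too much.

Their Theorem 3 bounds the regret in terms of the largest parameter $\alpha^*$ of the bottom layer. Their Theorem 4 replaces $\alpha^*$ by a polynomial in the widths and the smallest parameter of each layer. It assumes that the widths increase and stay below $K$, and that all other parameters are very large. In their simulations of general hierarchies, raising the other parameters almost always raised the regret, and the exceptions were mild. They concluded that Theorem 4 is a good bound in general, and asked what bound holds in the exceptional cases.

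We show that any general bound in terms of the widths and the smallest parameters must be at least a tower of exponentials whose height is linear in $R$. The examples have no noise and no small gaps. The tower multiplies $\ln n$, so an additive constant cannot absorb it.

Section 2 discusses earlier work, and Section 3 gives the model and basic facts. Section 4 states the lower bound. Section 5 treats one layer, and Section 6 concludes. Appendix A proves the lower bound.

## 2 Related Work

Lai and Robbins (1985) proved that logarithmic regret is necessary in stochastic bandits. Auer, Cesa-Bianchi and Fischer (2002) proved that UCB attains this order uniformly over time.

The closest work is Guo, Wang and Zhu (2022). Their lower bound is $\Omega(R\ln n)$, and it uses experts that never learn. All our experts run UCB. We borrow their observation that an expert with a huge parameter selects the least selected node.

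Kocsis and Szepesvári (2006) proposed UCT, which runs UCB at every node of a tree. Coquelin and Munos (2007) showed that its initial phase can last a tower of exponentials in the depth, and Orseau and Munos (2024) repaired the proof for rewards in $[0,1]$. We use their basic mechanism: a node with a poor record of length $N$ is ignored for a time exponential in $N$. Their tower is an additive term, and their best leaf is hidden at the end of a single path. Here every bottom expert can play the best arm and all statistics are shared. The hierarchy itself must create the misleading records, and their effect must last forever.

Agarwal et al. (2017) studied how to combine bandit algorithms. Arora, Marinov and Mohri (2021) showed that a UCB-type master over UCB learners can have nearly linear expected regret. Their argument uses unlikely reward sequences, which deterministic arms do not have. Kao, Wei and Subramanian (2022) obtained positive results for hierarchies over joint actions by enlarging the bonuses of the upper levels.

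## 3 Preliminaries

### 3.1 Model Setting

Layer $0$ is the top strategy. Layer $k$ has $L_k$ experts for $1\le k\le R$, and layer $R+1$ consists of the $L_{R+1}=K$ arms. Experts and arms are called *nodes*. Arms are deterministic: arm $i$ always pays $\mu_i\in[0,1]$, where $\mu_1>\mu_2\ge\dots\ge\mu_K$. Let $\Delta_i=\mu_1-\mu_i$.

In each round the top strategy selects a node of layer 1, that node selects a node of layer 2, and so on. The reward of the selected arm is credited to every node on this path. A node $v$ has a *count* $N_v$ of selections, a reward *sum* $S_v$, a *mean* $S_v/N_v$ and a *loss* $Q_v=\mu_1N_v-S_v$. As in Guo, Wang and Zhu (2022), all experts in the layer above $v$ see these statistics.

In round $t$, an expert with parameter $\alpha>2$ selects a node of largest *index*
$$\frac{S_v}{N_v}+\frac{\kappa}{\sqrt{N_v}},\qquad \kappa=\sqrt{\frac{\alpha\ln t}{2}}.$$
The second term is the *bonus*. Unselected nodes have infinite index. The nodes of each layer carry fixed labels, and ties go to the smallest label. The top strategy has parameter $\beta$, and $\alpha^*$ is the largest parameter in layer $R$. The total regret is $R_n^*=\sum_i\Delta_iN_i$, with the arm counts taken after round $n$.

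### 3.2 Basic Facts

The following is the deterministic form of the general upper bound (compare Lemma 1 and Theorem 3 of Guo, Wang and Zhu). It holds because the index of arm 1 exceeds $\mu_1$.

**Fact 1.** An expert with parameter $\alpha$ plays arm $i\ge2$ in round $t$ only if $N_i\le\alpha\ln t/(2\Delta_i^2)$. Hence
$$R_n^*\le\sum_{i=2}^K\Big(\frac{\alpha^*\ln n}{2\Delta_i}+1\Big).$$

A *sweeper* is an expert that selects a node of smallest count, breaking ties first by largest mean and then by smallest label.

**Lemma 1.**

(a) An expert with parameter at least $8T^3$ acts as a sweeper in the first $T$ rounds.

(b) After sweepers have made $\sigma$ selections in a layer of width $L$, every count in that layer is at least $\lfloor\sigma/L\rfloor$.

(c) If an expert selects $v$, and a node $w$ of the same layer has $Q_w\le\frac12\kappa\sqrt{N_w}$, then $N_w\ge N_v/4$. For a sweeper no condition on $Q_w$ is needed.

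(d) If $w$ has a larger mean than $v$, then $v$ is selected only when $N_v<N_w$.

*Proof.* For (a), once all nodes have been tried, different counts give bonuses that differ by more than 1. For (b), the smallest count rises at least once in every $L$ selections by sweepers. For (c), the index of $v$ is at most $\mu_1+\kappa/\sqrt{N_v}$, and that of $w$ is at least $\mu_1+\kappa/(2\sqrt{N_w})$. Part (d) holds because the bonus decreases with the count. ∎

## 4 Regret Lower Bound

We first collect the quantities on which a bound would be allowed to depend.

**Definition 1.** An instance has *size at most $W$* if $K$, $1/\Delta_2$, $\beta$, every width $L_k$ and the smallest parameter of every layer are all at most $W$.

The coefficient of $\ln n$ in Theorem 4 of Guo, Wang and Zhu is $O(RW^4)$. Let $\exp^{(j)}$ denote the $j$-fold iterate of $\exp$.

**Theorem 1.** Let $h\ge0$ be an integer and $R=2h+5$. There is a number $K$ such that, for arbitrarily large $W$, some hierarchical UCB structure with $R$ layers and size at most $W$, on the arms $\mu_1=1$ and $\mu_2=\dots=\mu_K=0$, satisfies
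$$\lim_{n\to\infty}\frac{R_n^*}{\ln n}=\frac{(K-1)\alpha^*}{2},\qquad \alpha^*\ge\exp^{(h+1)}\big(W^{1/500}\big).$$

Thus Fact 1 is asymptotically exact on these instances, and no tower of fixed height in $R$ and $W$ can replace $\alpha^*$. The instances have $L_R>K$ and contain parameters of intermediate size. They rule out extending Theorem 4 of Guo, Wang and Zhu to general hierarchies, but they lie outside its hypotheses.

The proof is in Appendix A. It ends with the following lemma, which turns a long initial phase into a permanent cost.

**Lemma 2.** Suppose the size is at most $W$, and $A=\alpha^*$ exceeds both $W^2$ and a large absolute constant. If a bottom expert $w$ with parameter $A$ has count at least $A^9$ after round $A^{10}$, then
$$\lim_{n\to\infty}\frac{R_n^*}{\ln n}=\sum_{i=2}^K\frac{A}{2\Delta_i}.$$

*Proof.* For $t\ge A^{10}$, Fact 1 gives $Q_w\le W^2A\ln t\le t^{1/4}/2$. We show by induction that $N_w\ge\sqrt t$ after every round $t\ge A^{10}$. This is clear for $t\le A^{18}$.

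For larger $t$, some bottom expert has count at least $t/W$. Its last selection came after round $A^{10}$, so Lemma 1(c) applies to that selection. It gives $N_w\ge t/(5W)\ge\sqrt t$.

Consequently $w$ is selected at least $n/(5W)$ times in $n$ rounds, for large $n$. Only $O(\ln n)$ of these plays are suboptimal, so $w$ plays arm 1 in some round $t\in[n/(10W),n]$. In that round $\sqrt{A\ln t/(2N_i)}\le\Delta_i+o(1)$ for every $i\ge2$. This gives the lower bound, and Fact 1 gives the upper bound. ∎

It therefore suffices to keep the worst experts busy for a long time. We outline how this is done. Each layer $k<R$ has a good expert $g_k$ and some sweepers. If $g_f$ has a poor record, it is ignored, and the sweepers of layer $f$ keep all lower experts busy. This lasts until the top strategy retries the sweeper of layer 1, which takes a time exponential in that sweeper's count.

We arrange that the retry is one long run, which greatly increases this count. During the run the rewards are periodic. The period shares a factor with the number of sweepers in layer $f-1$, but not with the number in any higher layer. So some sweepers of layer $f-1$ collect more than their share of the reward, and they replace $g_{f-1}$. They then rediscover $g_f$, and the reward rate rises. The record of $g_{f-1}$ now looks poor, and the situation repeats one layer higher. Every two repetitions add one exponential.

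## 5 Regret Upper Bound for One Layer

With one layer, the regret is bounded in terms of the size alone, however large the other parameters are.

**Theorem 2.** There are absolute constants $c,C>0$ such that the following hold for $R=1$.

(a) Every instance of size at most $W$ satisfies $R_n^*\le\exp(CW^5)\ln n$ for all $n\ge2$.

(b) For arbitrarily large $W$, some instance of size at most $W$, with a suitable labelling of the arms, satisfies $\lim_n R_n^*/\ln n\ge\exp(cW)$.

*Proof.* (a) We may assume that $W$ is a large integer. Let $m(t)$ be the largest count of a suboptimal arm after round $t$. Call $x$ *exceeded* if $m(t)>x\ln t$ for some $t\ge2$. Call $x\ge W^{40}$ *free* if no expert of layer 1 has its parameter in $[x/W^2,100x]$. Put $G=(101W^2)^W$. By the pigeonhole principle, every interval $[y,Gy]$ with $y\ge W^{40}$ contains a free number.

*Claim.* If $x$ is free and exceeded, there is a round $u\le x^2$ in which every expert has index below $\mu_1$ and a suboptimal arm of count at least $x/(4W)$ is played.

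Let $t\ge2$ be the first round with $m:=m(t)>x\ln t$, and consider the first $t$ rounds. By Fact 1, experts with parameter below $x/W^2$ play only those suboptimal arms whose count is at most $m/2$. The other experts have parameter above $100x$. They give arm 2 a bonus of at least 7, so they play arm 1 only if $N_1\le2N_2$. Hence these other experts are selected at most $2Km$ times, and they make at least $m/3$ plays of the most played suboptimal arm.

One of them, $v$, makes at least $m/(3W)$ of these plays. Let $u$ be the round of its last one. In round $u$, the mean of $v$ is at most $\mu_1-1/(8W^3)$ and its bonus is at most $W\sqrt{2/x}$. So every expert has index, and hence mean, at most $\mu_1-1/(16W^3)$. It follows that
$$\frac{u-1}{16W^3}\le R^*_{u-1}\le Wx\ln u.$$
This gives $u\le x^2$ and proves the claim.

Now fix a free and exceeded $x$, with its round $u$. Let $t_0=(GW^{40})^4$. For $t_0\le t\le u$, choose a free $y\in[\sqrt t/G,\sqrt t]$. It is exceeded because $y\le x$. By the claim, a suboptimal arm of count $m'\ge y/(4W)$ is played by round $t$.

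The expert that plays it has $\kappa/\sqrt{m'}\ge\Delta_2$, and it has $\kappa/\sqrt{N_i}\le1+\kappa/\sqrt{m'}$ for all $i$. So in round $t$ every arm has count at least $\Delta_2^2m'/4\ge t^{1/4}>W^3\ln t$.

Let $g$ be an expert with parameter at most $W$. By Fact 1, it plays only arm 1 in rounds $t_0,\dots,u$. So in round $u$ we have $Q_g\le W^3\ln t_0=O(W^5)$. Its index in that round is below $\mu_1$, which requires $Q_g>\kappa\sqrt{N_g}\ge\kappa\sqrt{Q_g}$. Hence
$$Q_g>\kappa^2\ge\ln u\ge\ln\frac{x}{4W}.$$
Every free and exceeded $x$ is therefore at most $\exp(O(W^5))$. The same holds for every exceeded $x$, at the cost of a factor $G$. Finally, $R_n^*\le Km(n)$.

(b) Let $W=K=4k$. In label order, the first $2k$ arms pay $0$, the next $2k-1$ pay $1/2$, and the last pays $1$. Take $\beta=3$ and two experts. The first has parameter $A=\exp(k/300)$ and the second has parameter 3.

Each expert receives $k$ zeros. The first is then selected, and it remains selected until round $K$, because each reward raises its mean by $\Omega(1/k)$ while the bonuses change by $o(1/k)$. Afterwards, better arms have counts at least as large as worse arms, by Lemma 1(d). So the average reward stays at least $1/4$. The second expert is thus ignored while $3\ln t/(2k)<1/16$, which includes all $t\le A^{10}$. Lemma 2 finishes the proof. ∎

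## 6 Conclusion

A well-tuned expert in every layer does not make hierarchical UCB perform like its best experts. Even on deterministic arms, the hierarchy can match its worst bottom expert when that expert's parameter is a tower of height about $R/2$. With one layer the worst coefficient is $\exp(W^{\Theta(1)})$.

We have not proved an upper bound in terms of the size for $R\ge2$. It remains open whether one exists at every depth, and whether the tower persists under the condition $L_R<K$.

## Appendix A: Complete Proof for Theorem 1

We build the hierarchy with sweepers and replace them by UCB experts at the end. All rewards are 0 or 1, and arm 1 has the smallest label. We call a set of nodes *level* if their counts differ by at most one.

### A.1 Sweeping a periodic sequence

**Lemma 3.** Take $m$ level nodes whose integer sums differ by at most $C$. Suppose sweepers select among them, and the rewards repeat the block $(1,0,\dots,0)$ of length $p$.

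(a) If $\gcd(m,p)=1$, the sums always differ by at most a constant depending on $m$ and $C$.

(b) If $d$ divides both $m$ and $p$, and the initial total count is not $-1$ modulo $d$, then some node gains at most 1 in total.

*Proof.* A *sweep* consists of $m$ selections starting from equal counts. It visits the nodes in decreasing order of their sums.

(a) Let $y_1\ge\dots\ge y_m$ be the sums at the start of a sweep, with average $\bar y$. Put $U_j=\sum_{i\le j}(y_i-\bar y)$. One sweep changes $U_j$ by at most $m$.

Each position in the sweep receives exactly one 1 in any $p$ consecutive sweeps. If $y_j>y_{j+1}$, the first $j$ nodes still have the $j$ largest sums after the sweep. So $U_j$ changes by at most $m$ over any run of consecutive sweeps that start with $y_j>y_{j+1}$. If instead $y_j=y_{j+1}$, then $U_j=(U_{j-1}+U_{j+1})/2$.

The maxima $V_j$ of $U_j$ over any finite horizon therefore satisfy
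$$V_j\le\tfrac12(V_{j-1}+V_{j+1})+m(C+3),\qquad V_0=V_m=0.$$
Hence $V_1\le m^2(C+3)$. Since $y_1-y_m\le mU_1$, the claim follows.

(b) The last selection of a sweep is made when the total count is $-1$ modulo $d$, so it always pays 0. The node that is last in the first complete sweep therefore stays last. ∎

### A.2 The structure

**Widths.** Put $\ell_1=2$. Recursively choose increasing odd primes $q_2,q_3,\dots$ and integers $\ell_2,\dots,\ell_{R-2}$, with $\ell_k$ a power of $q_k$, such that
$$\ell_k\equiv1\pmod{q_{k+2}},\qquad \ell_k\ge20\ell_{k-1}^2,\qquad q_{k+3}>\ell_k^2.$$
Let $L_1=2$, $L_{R-3}=\ell_{R-3}$ and $L_{R-2}=\ell_{R-2}$. For $2\le k\le R-4$ we will choose $L_k\in\{\ell_k,\ell_k^2\}$ later. For all such choices, and for layers between $2$ and $R-2$,
$$q_{k+2}\mid\gcd(L_k-1,L_{k+2}),\qquad \gcd(L_k-1,L_j)=1\ \text{ for } j\ge k+3.\tag{1}$$
Set
$$\rho=1/L_{R-2},\qquad L_{R-1}=20R/\rho,\qquad B=2\prod_{k=2}^{R-2}\ell_k^2,\qquad K=1000B+1.$$

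Let $s$ be a large even integer with $s\equiv\ell_k\pmod{\ell_k^2}$ for $2\le k\le R-2$. Such integers exist by the Chinese remainder theorem. From now on, implied constants and the symbols $c,C$ depend only on $R$, and $o(1)$ refers to $s\to\infty$.

**Experts.** In each layer $1\le k<R$, let $g_k$ be the node with label $1+(s\bmod L_k)$. It has parameter $\alpha=(\ln s)^4$, except that $g_{R-4}$ has parameter $s^3$ and $g_{R-2}$ has parameter $s^4$. The other nodes of these layers are sweepers. The sweeper of layer 1 is called $e$. We will choose $\beta\in[100B\alpha,100B\alpha+1]$.

We single out $R$ sweepers of layer $R-1$ and call them *alarms*. To *use* an alarm means to give it a finite parameter. Layer $R$ consists of $W=\Theta(s^{200})$ experts, each a sweeper or a 3-UCB expert, as specified in Lemma 4. The size is then at most $W$.

The *good* nodes are the $g_k$, the used alarms, the 3-UCB experts and arm 1. All other nodes are *bad*. A round is *$f$-clean* if the nodes it visits in layers $f+1,\dots,R+1$ are all good or all bad.

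**The invariant.** For $2\le f\le R-3$ and integers $N,M$, write $p=L_{f+1}$, $r=1/p$ and $T=M^{10}$. The statement $H(f,N,M)$ says that the following hold after round $T^3$.

- **(H0)** We have $N\ge s/2$, $N^{100}\le M\le\exp(\sqrt N)$ and $W=O(M)$. All good experts have parameters at most $M$. There is an interval $J$ of length $M^{-10}$ such that the rewards so far, and the selections in layer 1 and in layers $k\ge f$, are the same for all $\beta\in J$ and all choices of $L_2,\dots,L_{f-1}$. Conditions (H1)–(H3) hold for all these choices.
- **(H1)** The node $e$ has count $N$ and mean at most $r/3$. Its rewards after round $s$, if any, have mean at least $\rho$. For $2\le k<f$, after round $s$ the node $g_k$ has been selected exactly when $g_1$ has. The sweepers of each such layer are level, and their sums differ by $O(1)$.
- **(H2)** The node $g_f$ has count $M$, and some sweeper $z$ of layer $f$ has count at most $M/2$. Both have mean at most $r/3$. Their bonuses, as computed by $g_{f-1}$, are at most a tenth of the bonus of $e$.
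- **(H3)** All rounds in $(T,T^3]$ are $f$-clean and avoid $g_f$. Layer $f+1$ is level during these rounds.

### A.3 The first stage

**Lemma 4.** Layer $R$ can be chosen so that $H(R-3,s/2,M)$ holds with $M=\Theta(s^{200})$, and so that a fraction $\rho/20+o(1)$ of layer $R$ is good. Moreover, after round $s$, each layer $k\le R-3$ is level with equal sums, and $g_k$ has count $\lfloor s/L_k\rfloor$.

*Proof.* In round $t\le W$, the bottom expert with label $t$ is selected. We make it a 3-UCB expert if we want reward 1, and a sweeper if we want reward 0. Let $s_1$ and $s_2$ be multiples of $B$ nearest to $\rho s/320$ and $\rho s^{200}/80$. We prescribe the following rewards.

1. Repeat $\lceil400\ln s\rceil$ times the block of one 1 and $K-1$ zeros.
2. Give ones until round $s_1$, then zeros until round $s$.
3. Give ones until round $s_2$, then zeros until round $s^{200}$.
4. Give $s^{200}$ ones, then zeros for as long as $g_{R-3}$ is selected.
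5. Give ones until the average reward reaches $\rho/20$. This round is $W$.

The bottom experts do produce these rewards. In part 1, each 3-UCB expert sees equal arm counts and plays arm 1, and the next $K-1$ sweepers play the other arms. Afterwards every zero arm has count above $\frac32\ln W$, so 3-UCB experts play arm 1. Whenever a later zero is prescribed, the average reward is at least $\rho/320-o(1)>1/K$, so a sweeper plays a zero arm. (The length of part 4, and the average reward during it, are checked below.)

*Parts 1 and 2.* During part 1, all experts that select in layers $1,\dots,R-3$ act as sweepers, by Lemma 1(a). Fix one of these layers. A run of $K-1$ zeros preserves equality of the losses. Indeed, it completes the current sweep, makes some full sweeps, and ends on exactly the nodes it missed in the first sweep, since these have the best means. So the losses have a common value $Q=O(\ln s)$ after part 1.

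During the ones of part 2, a node of count $x$ has index $1-Q/x+\kappa/\sqrt x$. This decreases in $x$ because $\kappa>2Q$. All nodes therefore have identical statistics after round $s_1$. During the zeros their sums stay equal, so they are selected cyclically in label order. This proves the last sentence of the lemma and shows that $g_k$ is selected in round $s+1$.

*Parts 3 to 5.* Let $k\le R-4$. Each 1 raises the mean of $g_k$ by $\Omega(1/s)$ until this mean exceeds $\rho/160$, while the bonuses change by $o(1/s)$. The other nodes of its layer have index $\rho/320+o(1)$ up to time $s^{O(1)}$. So $g_k$ stays selected as long as its mean remains above $\rho/160$, which the reward bounds below guarantee.

The expert $g_{R-4}$ has $\kappa>2s$, so the argument for part 2 applies to layer $R-3$ during part 3. After round $s^{200}$ its nodes have identical statistics, with mean $\rho/80+o(1)$ and bonus $o(1)$. The first node, $g_{R-3}$, takes all the ones of part 4, since each raises its mean by more than the bonuses change. It is dropped when its mean returns to $\rho/80+o(1)$. Its count is then $M=\Theta(s^{200})$ with $M\ge s^{200}$, and the average reward is $\rho/80+o(1)$. In the same way, the second node takes all of part 5. Let $z$ be the third node.

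*Rounds $W<t\le M^{30}$.* Good bottom experts keep paying 1 and bad ones keep paying 0. By Lemma 1(d), no bad bottom expert has a larger count than a good one. So the average reward stays at least $\rho/20$. Hence $g_1,\dots,g_{R-4}$ are always selected, while $g_{R-3}$ and $z$ never are.

By round $W^2$, layer $R-2$ is level. From then on, all counts in layers $k\ge R-2$ are $\Omega(t/L_k)$ by Lemma 1(b), so $g_{R-1}$ selects only good nodes. Its index therefore exceeds 1 from round $W^5$ on. After that, $g_{R-2}$ selects a node $v$ only if $Q_v<\kappa\sqrt{N_v}$, so its own loss is $o(t)$ for $t\ge W^6$.

The total reward is then at least $(\rho-o(1))t$. The good bottom experts have equal means, so they are level, and each has count above $t/W$. Thus the sweepers of layer $R-1$ receive only zeros after round $W^6$. From round $W^7$ on, $g_{R-2}$ selects only $g_{R-1}$. From round $W^8$ on, the count of $g_{R-1}$ exceeds $t/L_{R-1}$, so sweepers avoid it. This proves (H3).

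The argument did not depend on the choice of $\beta$ or of the undecided widths. Conditions (H0)–(H2) follow from the counts and means computed above. ∎

### A.4 The waiting period

The next lemma describes the layers below $f$. Part (b) creates a one-time surplus of reward, which will determine how long the retry of $e$ lasts.

**Lemma 5.** Assume $H(f,N,M)$. Consider the rounds $t>T^3$, for as long as the sweepers of layer $f$ have total count at least $t/(4L_f)$.

(a) These rounds are $f$-clean, and $g_f$ selects $g_{f+1}$ whenever it is called. The node $g_{f+1}$ has the strictly largest mean in its layer. The total reward after round $t$ is at least $rt-T-1$.

(b) Let $\Phi\ge T^{30}$. We can instead use one more alarm, with parameter at most $\Phi$, without changing the first $T^3$ rounds. There is then a round $t_1=O(\Phi)$ such that the following hold, provided $g_f$ is not selected in $(T^3,t_1]$. The reward bound in (a) holds throughout. The total reward after round $t_1$ is $rt_1+\Theta(\Phi)$. All of (a) holds after round $t_1$.

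*Proof.* Applying Lemma 1(b) layer by layer shows that, for $t\ge2T$, every node of a layer $k>f$ has count $\Omega(t/L_k)$.

(a) We use induction on $t$. Below layer $f$, good nodes have loss at most $T$ and bad nodes have sum at most $T$. All counts are at least $t^{0.9}$. So a good expert sees index above 1 at good nodes and below 1 at bad nodes, and it selects a good node.

Also, $g_{f+1}$ has the largest mean in its layer. By (H3) and Lemma 1(d), its count is at least $rt-1$. This gives the reward bound.

It remains to show that sweepers avoid the good nodes of each layer $k\ge f+2$. These nodes have total count at least $0.9rt$, and they form at most a fraction $r/10$ of the layer. So one of them has count at least $9t/L_k$. At its last selection all counts in the layer were $\Omega(t/W^2)$, which is much larger than $T^2$. Lemma 1(c) gives
$$N_w\ge2t/L_k\quad\text{for every good node } w \text{ of layer } k.\tag{2}$$
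Hence no good node has the smallest count.

(b) Define $\theta$ by $\Phi=\theta^2/(s^4\ln\theta)$. Give an unused alarm $u$ the parameter $\theta/(W\ln\theta)$. This lies between $8T^9$ and $\Phi$, so the first $T^3$ rounds do not change. We continue the induction of (a), treating $u$ separately. In the proof of (2) we allow $u$ to be the node with large count. Then (2) remains valid for the other good nodes, as long as good experts receive reward 1.

In layer $R$, good nodes satisfy (2). Bad nodes have mean $o(1)$ and count $\Omega(t/W)$, and one of them has count at most $t/W$. Comparing indices, $u$ selects a bad node when $t\le c\theta$ and a good node when $t\ge C\theta$. Its final loss is therefore $\Theta(\theta)$.

The alarm $u$ and all bad nodes of layers $f+1,\dots,R-2$ have loss $\Omega(\min\{t,\theta\})$. The remaining bad nodes below layer $f$ continue to receive only zeros. The good experts that select in layers $f+1,\dots,R-2$ have parameters at most $s^3$. For them, $\kappa\sqrt t=o(\min\{t,\theta\})$ whenever $t=O(\Phi)$, so they still select good nodes.

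The expert $g_{R-2}$ has parameter $s^4$. For $t\le c\Phi$, with $c$ small enough, it has $\kappa\sqrt t<Q_u$ and does not select $u$. Later it may select $u$, which by then pays 1. So good experts always receive reward 1, and the reward bound holds.

By round $c\Phi$, sweepers have selected $u$ a total of $\Omega(\Phi)$ times. All but $O(\theta)=o(\Phi)$ of these rounds pay 1 and avoid $g_{f+1}$. They give an additional reward of $\Omega(\Phi)$.

Finally, for $t\ge C\Phi$ the node $u$ satisfies the condition of Lemma 1(c) for $g_{R-2}$. So (2) holds for $u$ after some round $t_1=O(\Phi)$, and sweepers stop selecting it. From then on all bad nodes below layer $f$ receive zeros. After $O(\Phi)$ further rounds their losses are $\Omega(t/L_k)$ again, and the induction of (a) continues with $u$ counted as good. ∎

We now turn to the upper layers. Define
$$D=rN-S_e=\Theta(N),\qquad \tau_0=\exp\Big(\frac{2D^2}{\beta N}\Big).$$
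Then $N^{0.95}\le\ln\tau_0\le N$, so $M=\tau_0^{o(1)}$. As $\beta$ ranges over $J$, $\tau_0$ changes by a factor $1+o(1)$.

**Lemma 6.** Assume $H(f,N,M)$, and suppose the reward bound of Lemma 5(a) has held so far. Then $e$ is not selected in $(T^3,\tau_0/2]$. In every round of $(T^3,3\tau_0]$ before the next selection of $e$, the path starts with $g_1,\dots,g_{f-1}$ and avoids $g_f$ and $z$.

*Proof.* The index of $e$ is
$$r+\frac DN\Big(\sqrt{\ln t/\ln\tau_0}-1\Big).\tag{3}$$
For $t\le\tau_0/2$ this is at most $r-\Omega(1/N)$. The mean of $g_1$ is at least $r-O(T/t)$, which is larger.

Let $b\ge N^{-1/2}$ be the bonus of $e$, and let $2\le k<f$. After round $s$, the sweepers of layer $k$ together received the same rewards as $e$. They have more selections than $e$ among the first $s$ rounds, where the mean reward is below $\rho$. By (H1) and Lemma 4, each of them has mean at most $S_e/N+O(1/N)$. Each has count at least $N/L_k$, and hence bonus at most $b/10$.

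The means of $g_k$ and $g_1$ differ by $O(s/t)=o(b)$, and the bonus of $g_1$ is $o(b)$. So whenever the top strategy prefers $g_1$, the expert $g_{k-1}$ prefers $g_k$.

Finally, $b\le r+o(1)$. By (H2), $g_f$ and $z$ have index below $r/2$. Some node of layer $f$ has mean at least the average reward, which is at least $r-o(1)$. So neither is selected. ∎

As long as $g_f$ is avoided, the hypothesis of Lemma 5 holds. We therefore use Lemmas 5 and 6 together, by induction on the round.

### A.5 Moving up one layer

**Lemma 7.** Assume $H(f,N,M)$ with $f\ge3$. By using one alarm, shrinking $J$ and choosing $L_{f-1}$, we can obtain $H(f-1,N',M')$ with
$$N'\ge M^{4/5},\qquad M'\ge\exp(N^{0.9}).$$

*Proof.* **Step 1: the retry of $e$.** Apply Lemma 5(b) with $\Phi=\tau_0M^{-2/5}$, where $\tau_0$ is evaluated at a fixed point of $J$. Then $t_1=o(\tau_0)$. After round $t_1$, and until $g_f$ is selected, layer $f+1$ is level and $g_{f+1}$ comes first in each sweep. So round $t$ pays 1 exactly when $t\equiv1\pmod p$.

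The total reward is therefore $rt+F+O(1)$, where $F=\Theta(\Phi)$ does not depend on $\beta\in J$ or on the undecided widths. For $t=\Theta(\tau_0)$, while $N_e\le M$, the index of $g_1$ is
$$I=r+F/t+O(\tau_0^{-1/3}).\tag{4}$$
Since $F/t=o(1/N)$, equations (3) and (4) show that $e$ is next selected in a round $\tau\in(\tau_0/2,2\tau_0]$.

While the rewards are periodic and (4) holds, the top strategy switches only at the start of a period. If it selects $g_1$ there, the mean of $g_1$ is higher by $\Omega(1/t)$ in the other rounds of the period, and the bonuses change by $o(1/t)$. If it selects $e$ there, then $S_e-IN_e+\kappa\sqrt{N_e}$ is higher in those rounds by at least $1-(p-1)I-o(1)>0$. In particular, $\tau\equiv1\pmod p$, and $S_e=rN_e-D$ at the start of each period.

**Step 2: the length of the run.** Put
$$\varepsilon=F/\tau=\Theta(M^{-2/5}),\qquad \nu=\frac{D^2}{\varepsilon^2N}=\Theta(NM^{4/5})=o(M).$$
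In the window $\tau-p\le t\le\tau+M^2$, the index of $g_1$ is $r+\varepsilon+O(\tau^{-1/3})$ whatever the rewards are. The value of $\kappa$ for the top strategy varies by $O(\tau^{-1/2})$.

The node $e$ was rejected in round $\tau-p$ and accepted in round $\tau$. Therefore
$$\kappa/\sqrt N-D/N=\varepsilon+O(\tau^{-1/3}).\tag{5}$$
It follows that, when $e$ has count $x\ge N$ and sum $rx-D$, its index minus that of $g_1$ equals
$$D\big(N^{-1/2}-x^{-1/2}\big)\big(x^{-1/2}-\nu^{-1/2}\big)+O(\tau^{-1/3}).\tag{6}$$

We choose $\beta$ so that $\nu$ is not too close to an integer. By (5), $\beta=\psi(\nu)+O(\tau^{-1/4})$, where
$$\psi(x)=\frac{2D^2\big(N^{-1/2}+x^{-1/2}\big)^2}{\ln\big(F\sqrt{Nx}/D\big)}.$$
The function $\psi$ does not depend on $\beta\in J$, and $|\psi'|\le1$ near $\nu$. Remove from $J$ all points within $\tau_0^{-1/6}$ of $\psi(1),\dots,\psi(M)$. This removes an $o(1)$ fraction of $J$. For the remaining $\beta$, the number $\nu$ has distance at least $\tau^{-1/5}$ from every integer.

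The main term of (6) then has absolute value at least $\tau^{-1/4}$ for all integers $N<x\le M$. It is positive for $x<\nu$ and negative for $x>\nu$. So $e$ is selected in one run of whole periods, ending with count $N'=\nu+O(1)$. It is not selected again in the window. During the run $z$ has count below $M$, so $g_f$ is not selected and the rewards are indeed periodic.

Cut the remaining set at every $\beta$ for which two nodes with different counts, and integer statistics at most $3\tau_0$, can tie in a round $t\le3\tau_0$. There are $O(\tau_0^5)$ such values. One of the resulting open intervals has length at least $\tau_0^{-6}$. We restrict $\beta$ to it. The history up to round $3\tau_0$ then does not depend on $\beta$.

**Step 3: the rewards of the run.** In each layer $2\le k<f$, the run is shared among the $L_k-1$ sweepers. For $k\le f-2$, equation (1) and Lemma 3(a) show that their sums still differ by $O(1)$. The argument of Lemma 6, with $N'$ in place of $N$, shows that these $g_k$ continue to be selected whenever $g_1$ is.

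In layer $f-1$, the prime $d=q_{f+1}$ divides both $p$ and $L_{f-1}-1$. Before the run, the total count of the sweepers is
$$s-\lfloor s/L_{f-1}\rfloor+N-s/2\equiv(s\bmod L_{f-1})+N-s/2\pmod d.$$
For the two possible widths, $s\bmod L_{f-1}$ is $0$ or $\ell_{f-1}\equiv1\pmod d$. Choose a width for which this total is not $-1$ modulo $d$.

By Lemma 3(b), some sweeper $z'$ gains at most 1 during the run. Its mean is then $o(1)$. Let $P$ be the set of the other sweepers of layer $f-1$. They receive all the remaining reward, while $z'$ takes a constant fraction of the selections. Hence after the run
$$\sum_{v\in P}(S_v-rN_v)=\Omega(\nu),\qquad \sum_{v\in P}N_v=O(\nu).\tag{7}$$

**Step 4: $P$ replaces $g_{f-1}$.** Let $M'=\tau-O(N)$ be the count of $g_{f-1}$. We claim that every round after the run, up to round $M'^{30}$, passes through $g_1,\dots,g_{f-2}$ and then through $P$. Suppose this holds for the first $\sigma$ such rounds, and let $Y$ be their total reward.

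All selections in layer $f$ in these rounds are made by sweepers. The sweepers of layer $f$ have total count at least $\max\{\tau-M-1,\lfloor\sigma/L_f\rfloor\}$, so Lemma 5 applies. The node $g_{f+1}$ keeps the largest count in its layer by Lemma 1(d). By Lemma 1(b), $g_f$ is selected at least $\sigma/L_f-M-1$ times. Both nodes pay 1, so
$$Y\ge\max\{r\sigma,\ 20r\sigma-M-1\}.\tag{8}$$

By (7) and (8), some node of $P$ has mean at least $r+\Omega(\nu/M)\ge r+\Omega(M^{-1/5})$. The index of $g_{f-1}$ is $r+O(M^{-2/5})$, and that of $z'$ is $o(1)$. So $g_{f-2}$ prefers a node of $P$.

The top strategy selects $g_1$ inside the window, by Step 2. At the end of the run, even the mean of $g_1$ exceeds the index of $e$, because the margin in (6) is larger than the bonus of $g_1$. Beyond the window, (8) gives $Y\ge2r\sigma$. The mean of $g_1$ has then risen by $\Omega(\min\{1,\sigma/\tau\})$. The bonus of $e$ is $o(1)$, and it has risen by only $o(\min\{1,\sigma/\tau\})$. This proves the claim.

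**Step 5: the new invariant.** Layer $f$ is level after $O(\tau)$ rounds. For $t\ge M'^{10}$, the count of $g_{f+1}$ is at least $t/L_f-M-1>t/L_{f+1}$. So the sweepers of layer $f$ avoid $g_{f+1}$, while $g_f$ selects it. The rounds are thus $(f-1)$-clean, which gives (H3).

The new rate $1/L_f$ is at least $20r$, and $e$, $g_{f-1}$ and $z'$ all have mean at most $r+o(1)$. The count of $z'$ lies between $N'/L_{f-1}$ and $M'/2$, and $g_{f-2}$ has parameter $\alpha$. Together with Step 3, this gives (H1) and (H2).

Finally, $N'\ge M^{4/5}\ge N^{80}$ and $M'=\Theta(\tau_0)$. These give $N'^{100}\le M'$ and $\exp(N^{0.9})\le M'\le\exp(\sqrt{N'})$. The alarm's parameter is at most $\Phi\le M'$, and the interval from Step 2 is longer than $M'^{-10}$. This proves (H0). ∎

### A.6 End of the proof

Start from Lemma 4 and apply Lemma 7 exactly $R-5=2h$ times. This gives pairs $(N_j,M_j)$ with $N_0=s/2$ and
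$$N_{j+2}\ge M_{j+1}^{4/5}\ge\exp\big(N_j^{4/5}\big).$$
At the end $H(2,N,M)$ holds with $N=N_{2h}$. Fix $\beta\in J$ and put $A=\exp(N^{4/5})$. Since $h$ is fixed and $s$ is large,
$$A\ge\exp^{(h+1)}\big(\sqrt{s/2}\big)\ge\exp^{(h+1)}\big(W^{1/500}\big).$$
Also $M=A^{o(1)}$ and $A^{10}<\tau_0/2$.

Give the sweepers of layer $R$ the parameter $A$, and give all other remaining sweepers the parameter $8A^{30}$. Every expert now runs UCB, and $\alpha^*=A$. By Lemma 1(a), the first $T^3$ rounds are unchanged, and the former sweepers above layer $R$ still act as sweepers until round $A^{10}$.

We check that the reward bound $rt-T-1$ survives until that round.

- For $t\le A$, arm 1 has count at least $2t/K$ by (2), and some zero arm has count at most $t/K$. An expert with parameter $A$ therefore plays the least played zero arm, just as a sweeper does. So Lemma 5(a) applies.
- After round $A$, every bad expert below layer 2 has loss $\Omega(A/W)$, and every zero arm has count $\Omega(A)$. For $t\le A^{3/2}$, good experts have $\kappa\sqrt t=o(A/W)$. They still see index below 1 at bad nodes and above 1 at good nodes. So $g_3$, whose count is at least $rt-1$, keeps paying 1.
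- For $t>A^{3/2}$, Fact 1 shows that the total loss is $o(t)$.

By Lemma 6, $g_2$ is not selected in $(T^3,A^{10}]$. Applying Lemma 1(b) layer by layer, every bottom expert has count $\Omega(A^{10}/W)\ge A^9$ after round $A^{10}$. Lemma 2 now gives
$$\lim_{n\to\infty}\frac{R_n^*}{\ln n}=\frac{(K-1)A}{2}.$$
This proves Theorem 1. ∎
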